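# Randomization Budgets for Confounded Reset-Triple Interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-state controlled process learned from reset triples whose actions were chosen by an unknown agent that sees the hidden state. If only $n$ of the $N$ triples have randomized actions, what loss is unavoidable over a fresh $H$-step episode? With full randomization the known rate is $F=\min\{H,H^{3/2}N^{-1/4},H^3N^{-1/2}\}$. We show that confounding adds exactly $H\min\{N^{-1/4},n^{-1/2}\}$ for control and $\min\{HN^{-1/4},H(nN)^{-1/6},H^3n^{-1/2}\}$ for policy evaluation. Constants depend only on the logger's overlap, and no rank, signal-strength or mixing condition is used. Randomization is therefore unnecessary up to $N=H^8$. Beyond that budget, control needs an $H^{-4}$ fraction of the triples to be randomized, whereas evaluation eventually needs a constant fraction.

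## 1 Introduction

A world model is often trained on the logs of a demonstrator who knows more than the recorded observations show. A logged action is then both a cause of the next state and evidence about the current one. Randomizing actions separates these roles, but requires experiments. We ask how many.

Anonymous (2027) determined the minimax control loss of a two-state process learned from $N$ reset triples:
$$F(N,H)=\min\{H,\;H^{3/2}N^{-1/4},\;H^3N^{-1/2}\}.$$
At fixed $H$ this is a root-$N$ rate even as the hidden state becomes invisible, because the poorly identified directions do not affect value. That argument uses intervention moments and known propensities. We determine what remains of it when the logger sees the hidden state.

Our contributions are:

1. Matching upper and lower bounds for control and for evaluation, for all $N$, all $H\ge8$ and every number $n$ of randomized triples. With no randomization, both risks have order
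$$F(N,H)+HN^{-1/4}.$$
With partial randomization they separate.

2. Two boundary results. Longer logs do not restore the root-$N$ rate, and a logger that sees the observation as well as the state makes consistent learning impossible.

## 2 Confounded latent-process interface

Let $S_t,X_t\in\{-1,+1\}$ and $A_t\in\{0,1\}$. A legal model $\theta$ has
$$\mathbb E[X_t\mid S_t=s]=\mu+\rho s,\qquad \mathbb E[S_{t+1}\mid S_t=s,A_t=a]=b_a+\beta_as,$$
where $\rho\ge0$, $|\mu|+\rho\le1$ and $|b_a|+|\beta_a|\le1$. Episodes start from independent uniform states. A deployment policy $\pi$ sees past observations and actions, and has value $V_\theta(\pi)=\mathbb E\sum_{t<H}(1+X_t)/2$. Write $V_\theta^*=\max_\pi V_\theta(\pi)$.

A *logger* draws $A_t\sim\ell(\cdot\mid S_t)$, independently of $X_t$ and the past given $S_t$. It is unknown and satisfies $\ell(a\mid s)\ge\eta$ for a fixed $\eta\in(0,1/2)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\eta$.

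### 2.1 The randomization question

The learner receives $N$ independent records $(X_0,A_0,X_1,A_1,X_2)$. In $n$ marked records the actions are fair coins. The others come from $\ell$. Define
$$R_{\rm ctl}=\inf_{\hat\pi}\sup_{\theta,\ell}\mathbb E\,[V_\theta^*-V_\theta(\hat\pi)],\qquad R_{\rm ev}=\inf_{\hat V}\sup_{\theta,\ell}\mathbb E\sup_\pi|\hat V(\pi)-V_\theta(\pi)|.$$
Maximizing $\hat V$ over deterministic policies shows that $R_{\rm ctl}\le2R_{\rm ev}$.

### 2.2 Observable moments

Write $\ell(a\mid s)=p_a(1+m_as)$. Then $m_a=\mathbb E[S_0\mid A_0=a]$ and $p_0m_0+p_1m_1=0$. Put
$$C_a=\rho b_a,\qquad M_a=\rho^2\beta_a,\qquad \gamma_a=\beta_a(1-m_a^2).$$
Randomized triples reveal $C_a$ and $M_a$ directly. Logged triples reveal $\mu$, $p_a$ and the following quantities.

Table 1: Logged moments, each conditional on $A_0=a$.

| Symbol | Observable statistic | Value |
|---|---|---|
| $u_a$ | $\mathbb EX_0-\mu$ | $\rho m_a$ |
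| $y_a$ | $\mathbb EX_1-\mu$ | $C_a+\beta_au_a$ |
| $G_a$ | $\mathrm{Cov}(X_0,X_1)$ | $\rho^2\gamma_a$ |
| $K_a$ | $\mathrm{Cov}(X_0,\mathbf 1\{A_1=a\})/p_a$ | $u_a\gamma_a$ |

## 3 Joint minimax laws

**Theorem 1 (confounded reset-triple laws).** For $H\ge8$, $N\ge1$ and $0\le n\le N$, with $1/0=\infty$,
$$R_{\rm ctl}\asymp F(N,H)+H\min\{N^{-1/4},\,n^{-1/2}\},\tag{1}$$
$$R_{\rm ev}\asymp F(N,H)+\min\{HN^{-1/4},\,H(nN)^{-1/6},\,H^3n^{-1/2}\}.\tag{2}$$
One fitted model attains both rates.

### 3.1 Reading the rates

Table 2: Order of $n$ necessary and sufficient to attain the fully randomized rate $F(N,H)$.

| Total budget | Control | Evaluation |
|---|---|---|
| $N\lesssim H^8$ | $0$ | $0$ |
| $H^8\ll N\le H^{12}$ | $N/H^4$ | $N^2/H^{12}$ |
| $N\ge H^{12}$ | $N/H^4$ | $N$ |

The two data sources can be complementary. At $N=H^{12}$ and $n=H^8$, the randomized triples alone give risk of order $H^{-1}$, and the logged triples alone give $H^{-2}$. Together they give $H^{-7/3}$ for evaluation and $H^{-3}$ for control.

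### 3.2 Proof roadmap and lower-bound intuition

The hard models satisfy $b_a=-\beta_am_a$, so each transition cancels what the logged action revealed. Their logs depend on $\rho m_a$ and $\gamma_a$, and otherwise on $\rho$ only through $\rho^2$. When $\rho\lesssim N^{-1/4}$, halving $\rho$ and doubling $m_a$ cannot be detected.

If $|m_a|\asymp\kappa$, this change moves $\beta_a$ by about $\kappa^2$. Legality permits a memory of $1/\kappa$ steps. Values then move by $H\rho\kappa$, while randomized first moments move by $\rho\kappa^3$. Optimizing $\kappa$ gives the sixth root.

The upper proof first removes feedback at cost $H^3N^{-1/2}$ (Appendices A and B). It then shows that the mechanism above is the only remaining obstruction (Appendix C). Finally, the amplified error is nearly the same for all good action sequences, so it cancels from the control loss (Appendix D). Appendix E proves the lower bounds.

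### 3.3 Constructive upper

Let $P_{\theta,\ell}$ and $Q_\theta$ be the logged and randomized triple laws.

**Proposition 2 (value transfer).** For two model–logger pairs, put
$$w=\|P_{\theta,\ell}-P_{\theta',\ell'}\|_1,\qquad v=\|Q_\theta-Q_{\theta'}\|_1,\qquad F_w=\min\{H,H^{3/2}\sqrt w,H^3w\}.$$
If $\pi'$ is optimal for $\theta'$, then
$$\sup_\pi|V_\theta(\pi)-V_{\theta'}(\pi)|\lesssim F_w+\min\{H\sqrt w,\,H(wv)^{1/3},\,H^3v\},\tag{3}$$
$$V_\theta^*-V_\theta(\pi')\lesssim F_w+H\min\{\sqrt w,\,v\}.\tag{4}$$
If both loggers are uniform, the second terms can be omitted.

For $n<N/2$, let $\hat P,\hat Q$ be the empirical laws. Choose $(\theta',\ell')$ in the compact legal set to minimize
$$\sqrt N\,\|P_{\theta',\ell'}-\hat P\|_1+\sqrt n\,\|Q_{\theta'}-\hat Q\|_1,$$
omitting the second term when $n=0$. Output $V_{\theta'}$ and an optimal policy for $\theta'$.

There are 32 atoms, so the objective at the truth has mean $O(1)$. The triangle inequality gives $\mathbb Ew\lesssim N^{-1/2}$ and $\mathbb Ev\lesssim n^{-1/2}$. The right sides of (3) and (4) are concave and nondecreasing in $(w,v)$, so Jensen's inequality gives the upper bounds in Theorem 1. For $n\ge N/2$, fit only the randomized triples and use the last assertion of the proposition.

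## 4 Why the logger's view matters

**Proposition 3.** Let $n=0$, and let each logged episode contain $L\ge3$ observations.

(a) For the loggers of Section 2, $R_{\rm ctl}\gtrsim\min\{\sqrt H,\;H(NL)^{-1/4}\}$.

(b) If loggers $\ell(a\mid S_t,X_t)\ge\eta$ are allowed, then $R_{\rm ctl}\gtrsim\sqrt H$ for every $N$ and $L$.

Thus the fourth root persists for long windows, and the conditional independence in Section 2 cannot simply be dropped.

## 5 Boundary and related work

The closest work is Anonymous (2027), which covers $n=N$. We take from it the model class, the coordinates $C_a,M_a$, the use of two-step moments to control $\beta_a$, and the signal split in Lemma 5(a). We import one result from it: for $H\ge8$, every learner given $N$ randomized triples has worst-case control loss at least $F(N,H)/176160768$.

Using observations as proxies for a confounder follows Miao et al. (2018). For POMDPs, Tennenholtz et al. (2020), Nair and Jiang (2021), Bennett and Kallus (2021) and Shi et al. (2022) identify or estimate values under rank or bridge-function conditions. Equation (5) is an instrumental-variable identity of this kind. Smucler et al. (2025) and Wang et al. (2026) study inference when such conditions are weak. Abraham et al. (2022) treat nearly degenerate two-state HMMs without actions. Our class is smaller than those of the proximal literature, but our bounds are minimax and remain valid as the rank conditions fail.

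Gasse et al. (2021) proposed fitting one latent model to confounded and interventional episodes. Their guarantees allow more general loggers and assume infinite observational data. Our learner is a minimum-distance version of their idea. For static treatment effects, Chen et al. (2021) show that observational data improve the minimax rate only when their bias is below the trial's noise level. Here the latent structure gives an improvement without a small-bias assumption.

## 6 Limitations

We assume two states, binary actions and observations, a uniform reset, and a homogeneous memoryless logger. The control upper bound uses the restriction to two actions. We do not optimize the dependence on $\eta$ or the computation, and we report no experiments.

## 7 Conclusion

A logger that sees the hidden state leaves the reset-triple rate unchanged until $N=H^8$, and then creates a second fourth-root regime. Removing that regime takes up to $H^4$ times fewer experiments for control than for evaluation.

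# Supplementary Material

## A Moment stability

In Appendices A–D, primes mark the second model–logger pair and $\Delta$ means unprimed minus primed. Statements also hold with the pairs exchanged. Put
$$u=\max_a|u_a|,\qquad \bar\beta=\max_a|\beta_a|,\qquad \bar M=\rho^2\bar\beta,\qquad q=\max\{|y_0|,|y_1|,\bar M\},$$
$$s=\max_a(|C_a|+\rho|\beta_a|),\qquad \delta=\max_a|\Delta\beta_a|,\qquad \sigma=\max_a\max\{|m_a|,|m_a'|\}.$$
Then $s\le\rho$ and $u\le\rho\sigma\le\rho$. Overlap gives $p_a\ge\eta$, $1-m_a^2\ge\eta$ and $|m_a|\ge\eta|m_{1-a}|$. In particular $|u_a|\ge\eta u$.

**Lemma 4.**

(a) The differences of $\mu,u_a,y_a,G_a,K_a,M_a$ are $O(w)$, and $\Delta C_a=-u_a\Delta\beta_a+O(w)$.

(b) $\rho^2|\beta_a|\,|\Delta(m_a^2)|\lesssim(u+u'+\sigma^2)w$.

(c) $\rho s\delta\le3q\delta\lesssim w$.

*Proof.* Since $p_a\ge\eta$, the offset and the entries of Table 1 are Lipschitz functions of the logged law. The claim about $C_a$ follows from $C_a=y_a-\beta_au_a$.

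The identity $G_am_a^2=u_aK_a$ gives
$$G_a\Delta(m_a^2)=\Delta(u_aK_a)-m_a'^2\Delta G_a.$$
Since $|K_a|\le u$, this proves (b). From $M_a=G_a/(1-m_a^2)$ we then get $|\Delta M_a|\lesssim|\Delta G_a|+|G_a\Delta(m_a^2)|\lesssim w$.

For (c), fix a function $\phi=\phi(X_0,A_0)$ with $|\phi|\le2$. Using $(1+m_aS_1)(S_1-m_a)=(1-m_a^2)S_1$, we obtain
$$\begin{aligned}I&:=\mathbb E[\phi\,\mathbf 1\{A_1=a\}(X_1-\mu-u_a)]=p_a(1-m_a^2)\,\mathbb E[\phi\,(X_1-\mu)],\\ \beta_aI&=\mathbb E[\phi\,\mathbf 1\{A_1=a\}(X_2-\mu-y_a)].\end{aligned}\tag{5}$$
With the same $\phi$ in both pairs, $I$ and $\beta_aI$ each change by $O(w)$. Hence $|I\Delta\beta_a|\lesssim w$.

The choices $\phi=\mathbf 1\{A_0=c\}$ and $\phi=\mathbf 1\{A_0=c\}(X_0-\mu-u_c)$ make $\mathbb E[\phi(X_1-\mu)]$ equal to $p_cy_c$ and $p_cG_c$. Thus $q\delta\lesssim w$. Finally, $s\le\max_a|y_a|+2\rho\bar\beta$ gives $\rho s\le3q$. ∎

## B Reduction to action words

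Define
$$f_a(z)=C_a+\beta_az=y_a+\beta_a(z-u_a).$$
For a word $\mathbf a=(a_0,\dots,a_{H-2})$, put
$$z_0=0,\quad z_{t+1}=f_{a_t}(z_t),\qquad \lambda_{H-1}=1,\quad\lambda_t=1+\beta_{a_t}\lambda_{t+1}.$$
Its score is $W(\mathbf a)=\sum_{t<H}z_t$, and its deficit is $r(\mathbf a)=\max W-W(\mathbf a)$. Unrolling the recursions gives
$$\Delta W(\mathbf a)=\sum_t\lambda'_{t+1}\,\Delta f_{a_t}(z_t)=\sum_t\lambda_{t+1}\,\Delta f_{a_t}(z'_t).\tag{6}$$
Let $\mathbf A$ denote the word played during deployment.

**Lemma 5.** For every policy $\pi$:

(a) $|\Delta V(\pi)|\lesssim H^{3/2}\sqrt w$.

(b) $2\Delta V(\pi)=\mathbb E^\pi_\theta\,\Delta W(\mathbf A)+O(H^3w)$.

(c) If $\pi$ is optimal for $\theta$, then $\mathbb E_\theta^\pi\, r(\mathbf A)\le H\bar M\sum_{i<H}\bar\beta^{\,i}$.

*Proof.* By averaging, take $\pi$ deterministic. Let $h_t$ be the history before $X_t$, and let $Z_t=\rho\,\mathbb E[S_t\mid h_t]$. Then $|Z_t|,|z_t|\le s$, and $2V_\theta(\pi)=H(1+\mu)+\sum_t\mathbb EZ_t$.

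Given $h_t$, observation $x$ has probability $P(x)=(1+x(\mu+Z_t))/2$. If it is followed by action $a$, Bayes' rule gives
$$P(x)\,\big(Z_{t+1}-f_a(Z_t)\big)=\tfrac x2\,(M_a-\beta_aZ_t^2).\tag{7}$$
Computing $z_t$ along $\mathbf A$, we deduce
$$\mathbb E|Z_{t+1}-f_{A_t}(Z_t)|\le\bar M,\qquad \mathbb E|Z_t-z_t|\le\bar M\sum_{i<H}\bar\beta^{\,i}.\tag{8}$$
A fixed word has $\mathbb EZ_t=z_t$. Comparing $\pi$ with the best word proves (c).

For (a) and (b), continuity lets us assume $\rho,\rho'>0$. Let $J_t(h,z)$ be the expectation of $\sum_{i=t}^{H-1}X_i$ under $\theta'$ when $\pi$ continues from $h$ and $\rho'\mathbb ES_t=z$. It is affine in $z$, and we extend it affinely to $\mathbb R$. Its values at $z=\pm\rho'$ differ by at most $2H\rho'$, so its slope $\Lambda_t(h)$ satisfies $|\Lambda_t|\le H$.

Set $J_H=0$. By (7), with $a=\pi(h,x)$,
$$J_t(h,z)=\mu'+z+\sum_x\Big[\tfrac{1+x(\mu'+z)}2J_{t+1}(hxa,f_a'(z))+\tfrac x2\Lambda_{t+1}(hxa)(M'_a-\beta'_az^2)\Big].\tag{9}$$
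This polynomial identity holds for all real $z$. With primes removed and $z=Z_t$, its right side equals $\mathbb E_\theta[X_t+J_{t+1}(h_{t+1},Z_{t+1})\mid h_t]$. Subtract the two versions and sum over $t$. Since $|\Delta\mu|$, $|\Delta M_a|$ and $\delta s^2$ are $O(w)$,
$$2\Delta V(\pi)=\sum_t\mathbb E_\theta[\Lambda_{t+1}\Delta f_{A_t}(Z_t)]+O(H^2w),\qquad|\Delta f_a(Z_t)|\lesssim w+\delta(u+s).\tag{10}$$

For (a), assume by symmetry that $s\ge s'$. Then $|\Delta V|\lesssim H(w+s)$ directly. Equation (10) and Lemma 4(c) give $|\Delta V|\lesssim H^2w/s$. The smaller bound is $O(H^{3/2}\sqrt w)$.

For (b), differentiate (9) at $z=0$:
$$\Lambda_t=1+\sum_x\tfrac x2J_{t+1}(hxa,C'_a)+\sum_x\tfrac{1+x\mu'}2\beta'_a\Lambda_{t+1}.$$
Each $J_{t+1}(hxa,C_a')$ is within $Hs'$ of $(H-t-1)\mu'$, so the first sum is $O(Hs')$. The weights in the second sum are within $O(w+s)$ of $P(x)$. Iterating gives
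$$\Lambda_t=\mathbb E_\theta[\lambda'_t\mid h_t]+O\big(H^2(w+s+s')\big).$$
Lemma 4(c) for both pairs, together with $u\le u'+O(w)$ and $2ss'\le s^2+s'^2$, yields
$$(w+s+s')\big(w+\delta(u+s)\big)\lesssim w.$$
Replacing $\Lambda_{t+1}$ by $\lambda'_{t+1}$ in (10) therefore costs $O(H^3w)$. By (8), replacing $Z_t$ by $z_t$ then costs at most $H^3\bar M\delta\lesssim H^3w$. Now apply (6). ∎

## C The evaluation upper bound

Put $\varepsilon=\eta/16$, and let $B$ be a sufficiently large constant depending on $\eta$.

Suppose first that $u\delta\le Bw$, which includes the case of uniform loggers. Then $|\Delta C_a|\lesssim w$ and $\delta|z_t|\le H\delta(q+u)\lesssim Hw$. Equation (6) gives $|\Delta W|\lesssim H^3w$. Lemma 5 and the trivial bound $H$ give $\sup_\pi|\Delta V(\pi)|\lesssim F_w$. The loss of $\pi'$ is at most twice this supremum, so Proposition 2 holds.

For the rest of Appendices C and D, assume $u\delta>Bw$.

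**Lemma 6.**

(a) $u'_a/u_a\in[1/2,2]$, $q\le\varepsilon u$, $q'\le\varepsilon u'$, and $u\delta\asymp\max_a|\Delta C_a|\lesssim v$.

(b) $\delta\lesssim\sigma^2$, $\;u\delta\lesssim\sigma^3\sqrt w$, and $(\bar M+\bar M')\delta\lesssim\sigma^2w$.

(c) $1-\bar\beta\gtrsim\sigma$ and $1-\bar\beta'\gtrsim\sigma$.

*Proof.* We have $w<2u/B$ and $q+q'\lesssim w/\delta<u/B$. Part (a) follows from Lemma 4(a) and the fact that $C_a=\mathbb E[X_1\mid A_0=a]-\mathbb EX_0$ under $Q_\theta$.

Since $K_a=u_a\gamma_a$, we have $|\Delta\gamma_a|\lesssim w/u<\delta/B$. Also
$$\Delta\gamma_a=(1-m_a'^2)\Delta\beta_a-\beta_a\Delta(m_a^2).$$
At an action attaining $\delta$, this gives $\delta\lesssim|\beta_a\Delta(m_a^2)|\le\sigma^2$. Lemma 4(b) then gives
$$\rho^2\delta\lesssim(u+\sigma^2)w.\tag{11}$$
Hence $u^2\delta\le\sigma^2\rho^2\delta\lesssim uw+\sigma^4w$. The term $uw<u^2\delta/B$ is absorbed on the left. Multiplying by $\delta\lesssim\sigma^2$ gives $(u\delta)^2\lesssim\sigma^6w$.

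Next, $\bar M\le u$ implies $\bar\beta u\le u^2/\rho^2\le\sigma^2$. Multiplying (11) by $\bar\beta$ gives $\bar M\delta\lesssim\sigma^2w$. The primed bound is symmetric, which proves (b).

Legality and $|y_a|\le|u_a|/2$ give
$$1-|\beta_a|\ge|b_a|\ge|m_a|(|\beta_a|-1/2).$$
Splitting at $|\beta_a|=3/4$ shows that $1-|\beta_a|\ge|m_a|/4$, and likewise with primes. Suppose the primed pair attains $\sigma$; the other case is symmetric. Then $1-|\beta'_a|\ge\eta\sigma/4$, and
$$5(1-|\beta_a|)\ge1-|\beta_a|+m_a^2\ge1-|\gamma_a|\ge1-|\beta_a'|-|\Delta\gamma_a|\ge\eta\sigma/8,$$
because $|\Delta\gamma_a|\lesssim\sigma^2/B$. ∎

Put $\tau=\min\{H,1/\sigma\}$. By Lemma 6, every word has $|\lambda_t|\lesssim\tau$ and $|z_t|\lesssim\tau u$ in both models. Equation (6) gives
$$|\Delta W(\mathbf a)|\lesssim H\tau^2u\delta\lesssim\min\{H\sigma\sqrt w,\;Hv/\sigma^2,\;H^3v\}.\tag{12}$$
Since $\sigma\le1$ and $(\sigma\sqrt w)^{2/3}(v/\sigma^2)^{1/3}=(wv)^{1/3}$, Lemma 5 proves (3).

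## D The control upper bound

Label the actions so that $u_1<0<u_0$. The same signs hold for the primed pair. Recall that $|y_a|\le\varepsilon u\le|u_a|/16$ and $|C_a|\le2u$.

### D.1 Structure of good words

**Lemma 7.**

(a) If $\beta_1\ge1-2\varepsilon$, every word with $a_t=0$ for some $t\ge1$ has $r(\mathbf a)\gtrsim u$.

(b) If $\beta_1\le1-\varepsilon$, every word satisfies $|z_t|/u+|\lambda_t|\lesssim1+r(\mathbf a)/(u\sigma)$ for all $t$.

*Proof of (a).* The choice of $\varepsilon$ gives $f_1(z)-z\ge|u_1|/2$ for $z\le2u$. Put $e_1=\max\{C_0,C_1\}$ and $e_{t+1}=f_1(e_t)$. Then $e_1\ge|u_1|/2$ and $e_2-e_1\ge|u_1|/2$. The sequence increases towards the fixed point of $f_1$, and some word attains it. We show that every word has $z_t\le e_t$, so that $r(\mathbf a)=\sum_{t\ge1}(e_t-z_t)$.

Suppose $\beta_0\ge0$. Both maps are nondecreasing, and
$$e_t-f_0(e_t)=(1-\beta_0)e_t+\beta_0u_0-y_0\ge\eta u/4.$$
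Induction gives $z_t\le e_t$. Moreover, $a_t=0$ with $t\ge1$ forces $e_{t+1}-z_{t+1}\ge\eta u/4$.

Suppose $\beta_0<0$. We claim that $\max\{z_t,f_0(z_t)\}\le e_t$. This holds at $t=1$ because $f_0(z_1)\le\max\{0,C_0\}$. Action 0 preserves the claim because $f_0(f_0(z))$ lies between $z$ and $f_0(z)$. Action 1 preserves it because $z_t\le f_1(z_t)\le e_{t+1}$ and $f_0$ is decreasing. If $a_t=0$ with $t\ge1$, then
$$r(\mathbf a)\ge|\beta_0|(e_t-z_t)+(e_{t+1}-z_{t+1})=|\beta_0|e_t+e_{t+1}-C_0\ge e_2-e_1.$$

*Proof of (b).* Let $z_a^*$ be the fixed point of $f_a$. From $f_a(u_a)=y_a$ and $\beta_1\le1-\varepsilon$ we get $z_0^*\le u_0$ and $u_1\le z_1^*\lesssim u$. The greedy map $g=\max\{f_0,f_1\}$ is a contraction whose fixed point $z^*=\max_az_a^*$ is therefore $O(u)$.

Define the convex, piecewise affine functions
$$\Phi_0=0,\qquad\Phi_j(z)=z+\max_a\Phi_{j-1}(f_a(z)),$$
and write $D_j$ for the slope of $\Phi_j$.

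*Step 1: greedy words when $\beta_0>1-\varepsilon$.* In the coordinate $x=z-z_1^*$, the maps are $x\mapsto\beta_1x$ and $x\mapsto\beta_0x-c$, where
$$c=(1-\beta_0)z_1^*+\beta_0u_0-y_0\ge u_0/2.$$
Greedy uses action 0 exactly when $x>x_c:=c/(\beta_0-\beta_1)$. Each such step lowers $x$ by at least $c$ and lands above $\beta_1x_c$. Action 1 preserves $(-\infty,x_c]$ if $\beta_1\ge0$, and preserves $[\beta_1x_c,x_c]$ if $\beta_1<0$. A greedy word from $x$ thus consists of at most one 1, then $O(1+|x|/u)$ zeros, then only ones. If $x\ge\beta_1x_c$, no 1 precedes a zero.

*Step 2: greedy is optimal with a margin.* We claim that if $\beta_0\beta_1\ge0$ or $\beta_0>1-\varepsilon$, then for all $j\ge1$, $z$ and $a$,
$$\Phi_j(g(z))-\Phi_j(f_a(z))\ge\tfrac18(1-\bar\beta)\,(g(z)-f_a(z)).\tag{13}$$
If both $\beta_a\ge0$, induction gives $D_j\ge1$. If both $\beta_a\le0$, it gives $1-\bar\beta\le D_j\le1$. Either implies (13).

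It remains to treat $\beta:=\beta_0>1-\varepsilon$ and $k:=-\beta_1>0$. Use the coordinate of Step 1 and put $\bar x=-kx_c$. The successors of $x_c\pm d$ are $\bar x+\nu d$ and $\bar x-\omega d$, where $(\nu,\omega)$ is $(\beta,k)$ or $(k,\beta)$. By integration in $d$, it suffices to prove, for all but finitely many $d>0$, that
$$\Psi:=\nu D_j(\bar x+\nu d)+\omega D_j(\bar x-\omega d)\ge(1-\bar\beta)/4.$$
For $j=1$ we have $\Psi=\beta+k$. For $j\ge2$, induction shows that greedy attains $\Phi_i$ for $i\le j$. Using convexity twice and $k\beta=\nu\omega$,
$$\begin{aligned}D_j(\bar x-\omega d)&=1-kD_{j-1}(k^2x_c+k\omega d)\ge1-kD_{j-1}(x_c+k\omega d)\\&=1-k-\nu\omega D_{j-2}(\bar x+\nu\omega^2d)\ge1-k-\nu\omega D_{j-2}(\bar x+\nu d).\end{aligned}$$
Evaluating all slopes at $\bar x+\nu d$ from now on, we have
$$\Psi\ge\omega(1-k)+\nu(D_j-\omega^2D_{j-2}).$$
By Step 1, $D_i=\Pi_0+\dots+\Pi_{i-1}$, where for some $l\ge0$
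$$(\Pi_0,\Pi_1,\dots)=(1,\beta,\dots,\beta^l,-k\beta^l,k^2\beta^l,\dots).$$
In particular $D_i\ge1-k$ for $i\ge1$.

If $\Pi_{j-2}>0$, then $D_j\ge D_{j-2}$, so $\Psi\ge(1-k)(\omega+\nu-\nu\omega^2)\ge\beta(1-k)$.

If $\Pi_{j-2}<0$, put $P=\Pi_{j-3}$. Then $0<P\le\min\{1,D_{j-2}\}$ and $D_j=D_{j-2}-k(1-k)P$, so
$$\Psi\ge\omega(1-k)+\nu\big[(1-\omega^2)D_{j-2}-k(1-k)P\big].$$
For $(\nu,\omega)=(\beta,k)$, the bracket is at least $(1-k)^2$, and again $\Psi\ge\beta(1-k)$. For $(\nu,\omega)=(k,\beta)$, replace $D_{j-2}$ by $P$ and minimize over $P\in[0,1]$:
$$\Psi\ge\min\{\beta(1-k),\;(1-k)(\beta-k^2)+k(1-\beta^2)\}.$$
The second entry is at least $1/4$ if $k\le1/2$. If $k\ge1/2$, it is at least $(1-\beta)(k(1+\beta)-(1-k))\ge(1-\beta)/4$. This proves (13).

*Step 3: bounding $z_t$.* When (13) holds, summing the Bellman gaps along the word gives
$$r(\mathbf a)\gtrsim\sigma\sum_t(g(z_t)-z_{t+1}).$$
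Also $|z_{t+1}-z^*|\le|z_t-z^*|+g(z_t)-z_{t+1}$. Hence $|z_t|\lesssim u+r(\mathbf a)/\sigma$.

In the remaining case, the slopes have opposite signs and both are at most $1-\varepsilon$. Both fixed points are $O(u)$. An interval of sufficiently large radius $O(u)$ around the fixed point of the decreasing map contains $0$ and is invariant under both maps. So $|z_t|\lesssim u$.

*Step 4: bounding $\lambda_t$.* If $\beta_0\le1-\varepsilon$, both maps $\lambda\mapsto1+\beta_a\lambda$ preserve $[1-1/\varepsilon,1/\varepsilon]$, so $|\lambda_t|\lesssim1$.

Otherwise, Steps 1 and 2 give $|D_j(z)|\lesssim1+|z|/u$: the final run of ones contributes at most $1/\varepsilon$, and each earlier letter adds at most one. The score of the word's suffix from time $t$ is an affine function of its starting point, with slope $\lambda_t$. It lies below $\Phi_{H-t}$ and is within $r(\mathbf a)$ of it at $z_t$. Comparing the two functions at $z_t\pm u$ gives $u|\lambda_t|\lesssim u+|z_t|+r(\mathbf a)$. Step 3 completes the proof. ∎

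### D.2 Cancellation of the amplified error

**Lemma 8.** For all words $\mathbf a,\tilde{\mathbf a}$,
$$|\Delta W(\mathbf a)-\Delta W(\tilde{\mathbf a})|\lesssim Hu\delta+\frac{H\tau\delta}{\sigma}\big(r(\mathbf a)+r'(\tilde{\mathbf a})\big).$$

*Proof.* If $\delta>\varepsilon$, then $\sigma\gtrsim1$ and the first bound in (12) suffices. Otherwise one of the following cases holds.

*Case 1: $\beta_1,\beta_1'\ge1-2\varepsilon$.* If either word has a zero after its first letter, Lemma 7(a) gives $r(\mathbf a)+r'(\tilde{\mathbf a})\gtrsim u$, and (12) suffices because $\tau\le1/\sigma$.

Otherwise put $\Gamma=C_{a_0}-C_{\tilde a_0}$ and $\lambda=\sum_{i\le H-2}\beta_1^i\ge1$. The left side equals $|\Delta(\lambda\Gamma)|$. Comparing the two words in each model gives $r(\mathbf a)\ge(-\Gamma)_+$ and $r'(\tilde{\mathbf a})\ge(\Gamma')_+$. Hence
$$|\Gamma|\le r(\mathbf a)+r'(\tilde{\mathbf a})+|\Delta\Gamma|.$$
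The claim follows from $|\Delta(\lambda\Gamma)|\le H|\Delta\Gamma|+|\Delta\lambda||\Gamma|$, since $|\Delta\Gamma|\lesssim u\delta$ and $|\Delta\lambda|\lesssim\min\{H,\tau^2\delta\}$.

*Case 2: $\beta_1,\beta'_1\le1-\varepsilon$.* Put $T=1+r(\mathbf a)/(u\sigma)$. Lemma 7(b) gives $|z_t|\lesssim uT$ and $|\lambda_t|\lesssim\min\{T,\tau\}$. Also $|z_t-z'_t|\lesssim\tau\delta uT\lesssim uT$. The second form of (6) gives
$$|\Delta W(\mathbf a)|\lesssim Hu\delta\,T\min\{T,\tau\}\lesssim Hu\delta\,\big(1+\tau(T-1)\big).$$
Bound $|\Delta W(\tilde{\mathbf a})|$ in the same way, with the models exchanged. ∎

Let $\pi$ be optimal for $\theta$. Since $\pi'$ is optimal for $\theta'$,
$$V_\theta^*-V_\theta(\pi')\le\Delta V(\pi)-\Delta V(\pi').$$
Apply Lemma 5(b) to $\pi$ under $\theta$ and to $\pi'$ under $\theta'$. Apply Lemma 8 to the two resulting words, drawn independently. Lemma 5(c) and Lemma 6 give
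$$V_\theta^*-V_\theta(\pi')\lesssim H^3w+Hu\delta+\frac{H^2\tau^2}{\sigma}(\bar M+\bar M')\delta\lesssim H^3w+H\min\{\sqrt w,v\},$$
because $\tau^2\sigma\le H$. Together with Lemma 5(a) and the trivial bound $H$, this proves (4).

## E Lower mechanisms

The uniform logger is admissible, so the result imported in Section 5 gives $2R_{\rm ev}\ge R_{\rm ctl}\gtrsim F(N,H)$. It remains to obtain the second terms of (1) and (2).

### E.1 Balanced pairs

Given $\rho$, a logger $(p_a,m_a)$ and numbers $\gamma_a$, set
$$\mu=0,\qquad\beta_a=\gamma_a/(1-m_a^2),\qquad b_a=-\beta_am_a.$$
Define a primed pair by the same formulas, with $\rho'=\rho/2$ and $m'_a=2m_a$. The pairs share $p_a$, $u_a$ and $\gamma_a$.

**Lemma 9.** Suppose both pairs are legal and $\rho$ is below a small absolute constant. Their logged triple laws have Kullback–Leibler divergence $O(\rho^4)$. If also $|\gamma_a|\le1/4$, logs of length $L$ have divergence $O(L\rho^4)$.

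*Proof.* Let $\zeta$ be the conditional mean of the current state given the record, divided by $\rho$. It starts at zero. An observation $x$ has probability $(1+\rho^2x\zeta)/2$, and a logged action $a$ has probability $p_a(1+u_a\zeta)$. The updates for an observation, and for an action together with its transition, are
$$\zeta\mapsto\frac{\zeta+x}{1+\rho^2x\zeta},\qquad\zeta\mapsto\frac{\gamma_a\zeta}{1+u_a\zeta}.$$
Only $\rho^2$ differs between the pairs. Along any triple, $\zeta$ and $\zeta'$ therefore stay bounded and differ by $O(\rho^2)$. If $|\gamma_a|\le1/4$, the composite update preserves $[-1,1]$ and is $1/2$-Lipschitz there, so the same holds at every length.

All conditional likelihood ratios are thus $1+O(\rho^2)$. Apply $\mathrm{KL}\le\chi^2$ and the chain rule. ∎

### E.2 The control pair

**Lemma 10.** Fix $c_1,c_2>0$. Suppose two models with $\mu=0$ have contrasts at most $\rho$ and satisfy $\bar\beta,\bar\beta'\le c_2\alpha$ and $s,s'\le c_2\alpha\rho$. Suppose $C_0-C_1$ and $C_0'-C_1'$ have opposite signs and magnitudes at least $c_1\alpha\rho$. If $\alpha$, $H\rho^2$ and the training divergence are small enough in terms of $c_1,c_2$, every learner loses at least $c_1\alpha\rho(H-1)/16$ in one of the models.

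*Proof.* Deployment observations have conditional means in $[-\rho,\rho]$, so deployment adds $O(H\rho^2)$ to the divergence. By Pinsker's inequality, the joint laws of training and deployment are within total variation $1/2$. At each time, the two probabilities of choosing the action with smaller $C_a$ therefore sum to at least $1/2$.

By (8), every policy in either model satisfies
$$|\mathbb EZ_{t+1}-\mathbb EC_{A_t}|\le\bar\beta s+\bar M\le c_1\alpha\rho/16.$$
Compare the learner in each model with the policy that always takes the larger $C_a$. Twice the sum of the two losses is at least $(H-1)c_1\alpha\rho(1/2-4/16)$. ∎

Fix $p_0\ne p_1$ in $(\eta,1-\eta)$. Fix nonzero $m_a$ with $p_0m_0+p_1m_1=0$, small enough that both $m$ and $2m$ are admissible. For a small constant $\alpha$, take the balanced pair with
$$\gamma_a=-\frac{\alpha}{m_a}\sqrt{(1-m_a^2)(1-4m_a^2)}.$$
Both models are legal, and
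$$C_a=\alpha\rho k_a,\qquad C'_a=\alpha\rho/k_a,\qquad k_a=\sqrt{\frac{1-4m_a^2}{1-m_a^2}}.$$
Since $|m_0|\ne|m_1|$, we have $k_0\ne k_1$. The models rank the actions oppositely and satisfy the model hypotheses of Lemma 10, with $c_1,c_2$ depending only on $\eta$.

A randomized triple has divergence $O(\rho^2)$. By Lemma 9, the training divergence is $O(N\rho^4+n\rho^2)$. For $N\ge H^2$, choose $\rho=c\min\{N^{-1/4},n^{-1/2}\}$ with $c$ small. Then $H\rho^2\le c^2$, and Lemma 10 gives $R_{\rm ctl}\gtrsim H\rho$. For $N<H^2$, the term $F=H$ already dominates. This proves (1).

### E.3 The evaluation pair

Let $\kappa_0=(1-2\eta)/8$ and $\kappa\in[\kappa_0/H,\kappa_0]$. Take the balanced pair with
$$p_a=\tfrac12,\qquad m_0=-m_1=\kappa,\qquad\gamma_0=0,\qquad\gamma_1=1-2\kappa,\qquad\rho=u/\kappa.$$
Both loggers are admissible. Both models are legal, because $|b_1|+\beta_1=\gamma_1/(1-|m_1|)\le1$ in each. Moreover $\beta'_1-\beta_1\asymp\kappa^2$.

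Always playing action 1 gives $z_t=u\sum_{i=1}^t\beta_1^i$. For $t\ge H/2$,
$$z_t'-z_t\ge u(\beta'_1-\beta_1)\sum_{i=1}^ti(1-2\kappa)^{i-1}\gtrsim u.$$
The two values of this policy therefore differ by at least a constant times $Hu$.

Given randomized actions $(a,b)$, the observation means are $0$, $C_a$ and $C_b+\beta_bC_a$. They differ between the models by $O(u\kappa^2)$. Every product of two or three distinct observations has mean $O(\rho^2)$. Thus atoms differ by $O(u\kappa^2+\rho^2)$, and each is at least $1/64$ when $\rho\le1/2$. With Lemma 9, the training divergence is
$$O\big(Nu^4/\kappa^4+nu^2\kappa^4\big).$$
Take $u=c\min\{\kappa N^{-1/4},\kappa^{-2}n^{-1/2}\}$ with $c$ small. Le Cam's two-point inequality gives $R_{\rm ev}\gtrsim Hu$.

Finally, let $\kappa/\kappa_0$ be the point of $[1/H,1]$ nearest to $N^{1/12}n^{-1/6}$. At the upper endpoint, in the interior and at the lower endpoint, $u$ has order $N^{-1/4}$, $(nN)^{-1/6}$ and $H^2n^{-1/2}$ respectively. This proves (2).

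## F Proof of the logger proposition

For (a), use the pair of Appendix E.2 with $\alpha$ small enough that $|\gamma_a|\le1/4$. Take $\rho=c\min\{(NL)^{-1/4},H^{-1/2}\}$ and apply Lemmas 9 and 10.

For (b), fix a small constant $m>0$ and put $k=\rho/m$. Consider the joint law
$$\Pr(S=s,A=a,X=x)=\tfrac18\big(1+(-1)^ams\big)\big(1+(-1)^akx\big).$$
The state is uniform and $\mathbb E[X\mid S]=\rho S$. Let the logger be the conditional law of $A$ given $(S,X)$. It is at least $\eta$ when $m$ and $k$ are small.

Take $\beta_0=\beta_1=\alpha$ in one model and $\beta_0=\beta_1=-\alpha$ in the other, with $b_a=-(-1)^am\beta_a$. Since $\mathbb E[S\mid A=a,X]=(-1)^am$, the next state is uniform given the record. By induction, the logged pairs $(X_t,A_t)$ are independent and have the same law in both models. The training divergence is zero for all $N$ and $L$.

On the other hand, $C_0-C_1=\mp2\alpha m\rho$. Lemma 10 with $\rho=cH^{-1/2}$ gives $R_{\rm ctl}\gtrsim\sqrt H$. ∎
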